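\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\bbbk}{\mathbb{K}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\ctI}{\mathcal{T}_{\Idx}}
\newcommand{\ctII}{\mathcal{T}_{\Idx\times\Idx}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\sons}{\operatorname{sons}}
\newcommand{\level}{\operatorname{level}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Csp}{C_\text{sp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill$\Box$\medskip}
\allowdisplaybreaks
\title{Breakdown of the truncated LR factorization, and linear-time
  inversion of $\Hm^2$-matrices with compressible inverses}
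\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Arithmetic operations for hierarchical matrices are usually justified by
two separate facts: the algorithm is fast if the ranks are small, and the
exact result can be approximated with small ranks. We investigate whether
an accurate result is then actually computed quickly.

For the standard LR factorization, it need not be. We construct sparse
positive definite $n\times n$ matrices on a planar grid, with condition
number $\Oh(n)$, whose exact factors and Schur complements are sparse up to
a superpolynomially small error. With truncation by the singular value
decomposition, the algorithm nevertheless meets a non-positive pivot unless
its ranks reach the order $\sqrt n/\log^4 n$, whatever rule selects them.

For the inverse, we obtain a positive answer by avoiding elimination. Our
algorithm is deterministic and works on general sparse block trees of depth
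$p$. It takes $\Oh(nk^2)$ operations for an $\Hm^2$-matrix of rank $k$ with
$\Oh(n/k)$ clusters, and $\Oh(nk^2(p+1)^2)$ for an $\Hm$-matrix, the order
of the standard bound for one multiplication. If the matrix has condition
number $\kappa$ and its inverse can be approximated in the same format with
a relative error $\varepsilon\lesssim\kappa^{-4}/(p+1)$, the result has a
relative error of $\Oh(\sqrt{p+1}\,\kappa\varepsilon)$ in exact arithmetic.
Nothing is assumed about symmetry, definiteness, pivots, or Schur
complements.
\end{abstract}

\section{Introduction}

Many matrices arising from integral equations and elliptic differential
equations can be stored in almost linear space as hierarchical matrices
($\Hm$-matrices) \cite{HA99,GRHA03}, or in linear space as $\Hm^2$-matrices
\cite{HAKHSA00}. These formats come with approximate algorithms for the
product, the inverse, and the LR factorization \cite{LI04,GRKRLE09}, and
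therefore with fast direct solvers.

The theory of these solvers has two parts. The first counts operations for
a prescribed rank $k$. B\"orm \cite{BO19} shows that factorizing an
$n\times n$ matrix, inverting the factors, and multiplying the inverses
stay within the work bound for a single multiplication, and that this bound
is
\begin{equation}\label{eq:budget}
  \Oh\bigl(nk^2(p+1)^2\bigr)
\end{equation}
for a sparse block tree of depth $p$. The second part shows that the
\emph{exact} inverse \cite{BEHA03,FAMEPR15,FAMEPA22} and the \emph{exact}
factors \cite{BE07,GRKRLE09,FAMEPR15} have accurate approximations of small
rank.

The two parts do not combine into a statement about the computed result,
since after its first truncation the algorithm works on a different matrix.
As observed in the introduction of \cite{FAMEPR15}, fixing the ranks leaves
the accuracy unclear, and fixing the accuracy leaves the cost unclear. For
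the product, this gap has been closed by D\"olz, Harbrecht, and Multerer
\cite{DOHAMU19}. We consider the factorization and the inverse.

Our first goal is to show that the gap cannot be closed for the LR
algorithm of \cite{BO19}. Theorem~\ref{th:breakdown} provides sparse
positive definite matrices on a standard two-dimensional block tree, with
condition number $\Oh(n)$, whose exact factors and Schur complements have
\emph{vanishing} farfield up to an error of $\exp(-cn^{1/6})$, and for
which the algorithm with SVD truncation meets a non-positive pivot for all
ranks up to $cn^{1/6}$. If we only ask for a superpolynomially small error,
it does so for all ranks up to $c\sqrt n/\log^4 n$. It is well known that
discarding \emph{large} entries can destroy definiteness
\cite{KE78,BEHA07}, and our building block, a cycle with one sign reversed,
resembles Kershaw's example \cite{KE78}. Here all that the exact
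elimination would have to discard is negligible, but each stage of the
truncated elimination doubles the error of the previous one.

Our second goal is an inversion algorithm that needs only the
approximability of the inverse. Let $G$ be invertible with condition number
$\kappa$, and let $\varepsilon$ be the relative spectral error of some
unknown approximation of $G^{-1}$ in the format of $G$. For any fixed
$q\geq2$, Theorem~\ref{th:inversion} yields a matrix $X$ with
\begin{equation*}
  \frac{\|G^{-1}-X\|}{\|G^{-1}\|}\lesssim\sqrt{p+1}\,\kappa\,\varepsilon
  \qquad\text{provided that}\qquad
  \sqrt{p+1}\,\kappa^2\varepsilon^{1-1/q}\lesssim1.
\end{equation*}
The work is bounded by (\ref{eq:budget}) for $\Hm$-matrices, and by
$\Oh(nk^2)$ for $\Hm^2$-matrices with $\Oh(n/k)$ clusters. The algorithm
uses no geometric information, and it returns an error bound that is valid
for every invertible input. We count operations in exact arithmetic, and
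our constants depend on a much higher power of the sparsity constant than
those in \cite{BO19}.

For weak admissibility, exact inversion in linear complexity is well
established, see, e.g., \cite{GIYOMA12}. For general $\Hm^2$-matrices,
B\"orm and Reimer \cite{BORE14} need $\Oh(nk^2(p+1))$ operations. The
inverse fast multipole method \cite{AMDA14} and strong recursive
skeletonization \cite{MIHODAYI17,LICHDELI26} reach linear complexity if the
pivot blocks are invertible and the computed fill-in stays compressible.
Rigorous almost linear bounds are known for symmetric elliptic problems
\cite{OW17,SCSUOW21}, where they rely on the regularity of the operator.
Recovering an $\Hm^2$-matrix from matrix-vector products \cite{YE26} would,
for the inverse, presuppose a solver.

Our construction borrows three ideas. The result is stored in the
non-standard form of Beylkin, Coifman, and Rokhlin \cite{BECORO91}, here
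with bases chosen during the computation. Its coefficients solve local
least-squares problems, as for sparse approximate inverses
\cite{GRHU97,CHTAWA97}. The residuals are measured after a few smoothing
steps that leave the coarse variables fixed, as in Brandt's compatible
relaxation \cite{BR00}. We prove that these steps keep errors from being
multiplied from level to level, and that they can be evaluated without
returning to the finer levels.

\section{Definitions}

We follow the notation of \cite{BO19}. Matrices have entries in
$\bbbk\in\{\mathbb{R},\mathbb{C}\}$, the index set $\Idx$ has $n$ elements,
$\|\cdot\|$ is the Euclidean or spectral norm, and
$\kappa=\|G\|\,\|G^{-1}\|$. Vectors and matrices defined on subsets of
$\Idx$ are extended by zero.

\begin{definition}[Cluster tree and block tree]
A \emph{cluster tree} $\ctI$ is a tree whose nodes $t$ carry non-empty sets
$\hat t\subseteq\Idx$, such that the root carries $\Idx$ and the set of a
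non-leaf node is the disjoint union of those of its sons.

A \emph{block tree} $\ctII$ is a tree of pairs of clusters. Its root pairs
the root of $\ctI$ with itself, and a block $(t,s)$ is either a leaf or has
the sons $\sons(t)\times\sons(s)$. Every leaf is marked as
\emph{admissible} or \emph{inadmissible}.
\end{definition}

\begin{definition}[Hierarchical matrices]
A matrix $G\in\bbbk^{\Idx\times\Idx}$ is an \emph{$\Hm$-matrix} of local
rank $k$ if $G|_{\hat t\times\hat s}=A_{ts}B_{ts}^*$ holds for all
admissible leaves, with factors that have $k$ columns.

A \emph{cluster basis} of rank $k$ is a family
$V_t\in\bbbk^{\hat t\times k}$, $t\in\ctI$, with transfer matrices $E_{t'}$
such that $V_t|_{\hat t'}=V_{t'}E_{t'}$ for all $t'\in\sons(t)$. The matrix
$G$ is an \emph{$\Hm^2$-matrix} of local rank $k$ if there are two such
bases with
$G|_{\hat t\times\hat s}=V_t^{\rm row}S_{ts}(V_s^{\rm col})^*$ for all
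admissible leaves.
\end{definition}

In both formats, inadmissible leaves are stored entry by entry. For the
remainder of this section and for
Sections~\ref{se:algorithm}--\ref{se:complexity} we assume the following:
\begin{itemize}
  \item all clusters have level at most $p$, and the root block is not a
    leaf;
  \item the block tree is \emph{sparse}: every cluster is the row cluster
    of at most $\Csp$ blocks, is the column cluster of at most $\Csp$
    blocks, and has at most $\Csp$ sons;
  \item leaf clusters have at most $k$ indices (otherwise we increase $k$);
  \item in an inadmissible leaf, at least one of the two clusters is a
    leaf, and in the case of $\Hm^2$-matrices both are.
\end{itemize}
Two clusters on the same level are \emph{neighbours}, $t\sim s$, if $t=s$
or if one of $(t,s)$ and $(s,t)$ is a non-leaf block. A cluster has at most
$\nu:=2\Csp+1$ neighbours, so at most $\nu^j$ clusters are within $j$ steps
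of it. We call a matrix \emph{$\ell$-local} if it vanishes outside the sets
$\hat t\times\hat s$ with $t\sim s$ on level $\ell$. Since fathers of
neighbours are neighbours, $(\ell+1)$-local matrices are $\ell$-local.

Let $N_\ell$ agree with $G$ on the non-leaf blocks of level $\ell$ and
vanish elsewhere. This matrix is $\ell$-local, we have $N_p=0$ and $N_0=G$,
and $G-N_\ell$ consists of the leaves on the levels $0,\ldots,\ell$. The
next lemma allows us to treat both formats together. We let
\begin{equation}\label{eq:K}
  K:=\begin{cases}
       2\Csp(p+1)k &\text{ for $\Hm$-matrices},\\
       3k &\text{ for $\Hm^2$-matrices}.
     \end{cases}
\end{equation}

\begin{lemma}[Common basis]\label{le:basis}
Let $G$ be an $\Hm$- or $\Hm^2$-matrix of local rank $k$. There is a
cluster basis $(V_t)$ of rank $K$ such that every leaf, admissible or not,
has the form $G|_{\hat t\times\hat s}=V_tS_{ts}V_s^*$. If $t$ has level
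$\ell$ and $x\in\bbbk^{\hat t}$ satisfies $V_t^*x=0$, then
\begin{equation*}
  Gx=N_\ell x,\qquad G^*x=N_\ell^*x,
\end{equation*}
so both vectors are supported in the neighbours of $t$.
\end{lemma}
\begin{proof}
For an $\Hm^2$-matrix, we concatenate the row and the column basis and
append an identity matrix in the leaf clusters. For an $\Hm$-matrix, an
inadmissible leaf has at most $k$ rows or at most $k$ columns and can be
written as $A_{ts}B_{ts}^*$ with an identity matrix as one factor. We let
$V_t$ consist of the restrictions to $\hat t$ of all factors $A_{t^+s}$ and
$B_{st^+}$, where $t^+$ is $t$ or one of its ancestors. Missing columns are
filled with zeros.

If a leaf on a level $\leq\ell$ has a cluster $t^+$ that intersects
$\hat t$, then $t^+$ is $t$ or an ancestor of $t$, and $V_t^*x=0$ implies
$V_{t^+}^*x=0$. Hence $(G-N_\ell)x=(G-N_\ell)^*x=0$.
\end{proof}

\section{Breakdown of the triangular factorization}
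\label{se:breakdown}

In this section all matrices are real. Let $m$ be a power of two. We
consider a grid of $m\times m$ square cells with two indices per cell, so
that $n=2m^2$. The cluster tree bisects the two coordinate directions in
turn until single cells are reached, and the son with the smaller
coordinates is numbered first. Clusters are therefore intervals of indices,
and moving to the right or upwards increases the index. A block is
admissible if its two closed rectangles are disjoint. Otherwise it is
subdivided, unless it is a pair of cells. This block tree has $\Csp\leq18$.

\paragraph{The algorithm}
We need only the following description of the results of the algorithm.

\begin{definition}[Truncated LR factorization]\label{de:truncated}
Let $L$ be lower triangular with unit diagonal and $R$ upper triangular.
For a leaf $b=(t,s)$, let $r$ be the earlier of the clusters $t$ and $s$,
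let $j_b:=\min\hat r$, and let
\begin{equation}\label{eq:Sb}
  S_b:=G|_{\hat t\times\hat s}
   -\sum_{j<j_b}L|_{\hat t\times\{j\}}R|_{\{j\}\times\hat s},
  \qquad
  \widetilde S_b:=L|_{\hat t\times\hat r}R|_{\hat r\times\hat s}.
\end{equation}
We call $(L,R)$ a \emph{truncated LR factorization} of $G$ if
$\widetilde S_b=S_b$ for all inadmissible leaves, and if for all admissible
leaves $\widetilde S_b$ results from evaluating the sum $S_b$ with
truncations. This means that the terms may be cut into submatrices and
added in any order and grouping, and that at any time a submatrix of a
partial sum may be replaced by a truncated singular value decomposition of
any rank.
\end{definition}

The procedure ``lrdecomp'' of \cite{BO19} with SVD truncation is of this
type. It forms products with leaf blocks, updates inadmissible leaves, and
solves the triangular systems for leaves exactly. Approximations occur only
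in ``update'' and ``merge'', which act on parts of admissible leaves. The
definition also covers truncating each $S_b$ just once, and it allows fixed
ranks as well as any adaptive rule. By (\ref{eq:Sb}), we have
\begin{equation}\label{eq:F}
  LR=G+F,\qquad F|_{\hat t\times\hat s}:=\widetilde S_b-S_b
  \quad\text{ for all leaves } b=(t,s).
\end{equation}

\paragraph{The matrix}
Let $k,T\in\bbbn$ satisfy
\begin{equation}\label{eq:parameters}
  12kT^2\leq m,\qquad 2^T\geq12m,
\end{equation}
and let $h$ be the power of two with $2kT<h\leq4kT$. Then
$3h\leq(2T+1)h\leq m$.

We place $h$ directed graphs, called \emph{chains}, in the grid. The chain
$i\in[0:h-1]$ has \emph{joints} $a_{i,j}$ in the cells $(i+2hj,\,i+2hj)$
for $j\in[0:T]$. Consecutive joints are connected by two \emph{arms} that
advance one cell at a time. The lower arm takes $2h$ steps to the right and
then $2h$ steps upwards, and the upper arm does the same in the opposite
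order. The two arms form a \emph{loop} with $8h$ nodes. Chain $i$ visits
only cells with a coordinate congruent to $i$ modulo $2h$. Hence no cell is
visited by more than two chains, and we can identify the nodes with
distinct indices. Every edge leads to a larger index.

In each loop, the edge leaving the largest node that is not a joint has the
weight $-1$. It ends in the next joint. All other edges have the weight
$1$. For $x\in\Idx$, let $v_x$ be the weighted sum of the unit vectors of
the successors of $x$, with $v_x=0$ if there are none. Let $L_0$ be the
lower triangular matrix with the columns $g_x:=e_x-v_x$. We define
\begin{equation}\label{eq:G}
  G:=L_0L_0^*-\sum_{i=0}^{h-1}\sigma_i\,e_{a_{i,0}}e_{a_{i,0}}^*,
\end{equation}
where the numbers $\sigma_i\in(2^{-T},2^{1-T})$ are algebraically
independent over $\mathbb{Q}$. This holds for almost every choice and only
serves to exclude multiple singular values. The cells of a node and of its
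successors touch each other, so all matrices $g_xg_x^*$, and with them
$L_0$ and $G$, vanish on all admissible leaves.

\begin{lemma}[Exact factorization]\label{le:exact}
The matrix $G$ is positive definite with $\kappa\leq256n$. Its exact LR
factors and the Schur complements of all its leading principal submatrices
are within a distance of $54m2^{-T}$ of matrices that vanish on all
admissible leaves.
\end{lemma}
\begin{proof}
Row and column sums give $\|L_0\|\leq3$. The entry $(y,x)$ of $L_0^{-1}$ is
the sum, over all paths from $x$ to $y$, of the products of the weights. If
these paths cross a complete loop, they cancel in pairs. Otherwise there is
at most one path. Each row and column of $L_0^{-1}$ thus has entries in
$\{0,\pm1\}$ and is supported in two loops, so $\|L_0^{-1}\|\leq16h$.

The vector $u_i:=L_0^{-1}e_{a_{i,0}}$ has entries in $\{0,1\}$ and is
supported in the first loop of chain $i$. These supports are disjoint, and
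\begin{equation*}
  G=L_0\Bigl(I-\sum_i\sigma_iu_iu_i^*\Bigr)L_0^*,\qquad
  \theta:=\max_i\sigma_i\|u_i\|^2\leq6m2^{-T}\leq\tfrac12.
\end{equation*}
We obtain $(1-\theta)L_0L_0^*\preceq G\preceq L_0L_0^*$ and
$\kappa\leq18(16h)^2\leq256n$. Schur complements inherit both inequalities.
Those of $L_0L_0^*$ are the matrices $\sum_{j>x}g_jg_j^*$ of norm at most
$9$, so those of $G$ differ from them by at most $9\theta$.

In the factorization $I-\sigma uu^*=L_1DL_1^*$, the entry of $L_1$ at
$(y,x)$ with $y>x$ equals $-\sigma u_yu_x/(1-\sigma\sum_{j\leq x}u_j^2)$.
Applying this to each chain gives $\|L_1-I\|\leq2\theta$ and
$(1-\theta)I\preceq D\preceq I$. Therefore the factors $L_0L_1$ and
$DL_1^*L_0^*$ of $G$ differ from $L_0$ and $L_0^*$ by at most $9\theta$.
\end{proof}

\paragraph{Propagation of errors}
A perturbation of the pivot at a joint travels along both arms. It changes
two diagonal entries of the Schur complement, and also the two entries that
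couple the arms. In exact elimination, these four contributions cancel at
the next joint. Truncation can remove the coupling entries, but it never
removes the diagonal ones.

To make this precise, we define the \emph{front} $H(x)$ of a node $x$ as
the set of nodes $y>x$ of its chain that have a predecessor $\leq x$. It
has at most two elements, one for each arm, and its minimum is the next
node of the chain in the order of indices. For indices outside the chains,
we let $H(x):=\emptyset$. Given $(L,R)$ and a node $x$, let $M^x$ be the
restriction of
\begin{equation*}
  \sum_{j\leq x,\ j\text{ in the chain of }x}
  \bigl(Le_je_j^*R-g_jg_j^*\bigr)
\end{equation*}
to the rows and columns $>x$.

\begin{lemma}[Elimination step]\label{le:step}
Let $(L,R)$ be a truncated LR factorization of $G$ with non-zero pivots
$R_{xx}$. Column $x$ of $L$ and row $x$ of $R$ vanish outside
$\{x\}\cup H(x)$.

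For a node $x$, let $x^-$ be the previous node of its chain in the order of
indices and $M:=M^{x^-}$. If $x=a_{i,0}$, let $M:=\sigma_ie_xe_x^*$
instead. Let $\mu:=M_{xx}$, and let $y$ be the element of $H(x^-)$ other
than $x$. There are $\alpha\in\{0,M_{yx}\}$ and $\beta\in\{0,M_{xy}\}$ with
\begin{subequations}
\begin{align}
  Le_x&=e_x-\frac{v_x+\alpha e_y}{1-\mu},\qquad
  R^*e_x=(1-\mu)e_x-v_x-\beta e_y,\label{eq:column}\\
  M^x&=M_{yy}e_ye_y^*
   +\frac{\mu v_xv_x^*+\alpha e_yv_x^*+\beta v_xe_y^*
          +\alpha\beta e_ye_y^*}{1-\mu}.\label{eq:recursion}
\end{align}
\end{subequations}
If there is no such $y$, the terms containing it are omitted.
\end{lemma}
\begin{proof}
By induction on $x$. We include the claim that, in chain $i$, each entry of
$M^x$ is the value at $\sigma_i$ of a rational function over $\mathbb{Q}$
that vanishes at zero. Assume that all claims hold for the indices $j<x$.
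The matrix $M^j$ is then supported in $H(j)\times H(j)$.

Let $b=(t,s)$ be an admissible leaf with $j_b\leq x$. The matrix $G$
vanishes on $b$. A term $j<j_b$ in (\ref{eq:Sb}) can be non-zero only if
$H(j)$ has one element in $\hat t$ and one in $\hat s$. In this case the
term has a single non-zero entry, and $\min H(j)\geq j_b$ shows that $j$ is
the last node of its chain before $j_b$. Each chain thus contributes at
most one entry of one term to $S_b$, and this contribution is the
corresponding entry of $-M^j$.

Non-zero entries from different chains lie in different rows and columns.
They also have different moduli: otherwise algebraic independence would
force both rational functions to be constant, and therefore zero. A
truncated singular value decomposition of such a matrix keeps some entries
and deletes the others. Every non-zero entry of $F$ in $b$ is consequently
an off-diagonal entry of the corresponding $M^j$.

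In particular, the only entries of $F$ in column $x$ below the diagonal and
in row $x$ to its right are $F_{yx}\in\{0,M_{yx}\}$ and
$F_{xy}\in\{0,M_{xy}\}$, since $\min H(j)=x$ implies $j=x^-$. By
(\ref{eq:F}) and (\ref{eq:G}), column $x$ of $LR-\sum_{j<x}Le_je_j^*R$
equals $g_x-Me_x+F_{yx}e_y$, and the analogous formula holds for row $x$.
This is (\ref{eq:column}) with $\alpha:=M_{yx}-F_{yx}$ and
$\beta:=M_{xy}-F_{xy}$, and it implies the claim about the supports. For
$x$ outside the chains, the same argument gives $Le_x=R^*e_x=e_x$. Adding
$Le_xe_x^*R-g_xg_x^*$ to $M$ yields (\ref{eq:recursion}), which preserves
the claim about rational functions.
\end{proof}

\begin{lemma}[Doubling]\label{le:doubling}
Let all pivots be positive, and let $\mu_j$ be the value of $\mu$ at the
joint $a_{i,j}$. If $\mu_j\geq0$ and if $\alpha=\beta=0$ holds at some node
of the chain strictly between $a_{i,j}$ and $a_{i,j+1}$, then
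$\mu_{j+1}\geq2\mu_j$.
\end{lemma}
\begin{proof}
Positive pivots mean $\mu<1$ at every node. At $x=a_{i,j}$,
(\ref{eq:recursion}) yields a $2\times2$ matrix with all entries equal to
$\mu_j/(1-\mu_j)\geq\mu_j$.

At the nodes strictly between the joints, except for the last one, we have
$v_x=e_{x'}$ with $x'\neq y$. The new entries are
\begin{equation*}
  M^x_{x'x'}=\frac{\mu}{1-\mu},\quad
  M^x_{yy}=M_{yy}+\frac{\alpha\beta}{1-\mu},\quad
  M^x_{yx'}=\frac{\alpha}{1-\mu},\quad
  M^x_{x'y}=\frac{\beta}{1-\mu}.
\end{equation*}
They remain non-negative, the diagonal ones remain at least $\mu_j$, and
$\alpha=\beta=0$ persists once it has occurred. At the last node we have
$y=a_{i,j+1}$, $v_x=-e_y$, and $\alpha=\beta=0$, so
$\mu_{j+1}=M_{yy}+\mu/(1-\mu)\geq2\mu_j$.
\end{proof}

\begin{theorem}[Breakdown]\label{th:breakdown}
Let (\ref{eq:parameters}) hold, and let $G$ be the positive definite matrix
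(\ref{eq:G}), which has the properties stated in Lemma~\ref{le:exact}.
Every truncated LR factorization of $G$ whose factors have local rank at
most $k$ has a non-positive pivot. In particular, $LR$ is singular or
satisfies $\|I-(LR)^{-1}G\|_G\geq1$ in the energy norm.
\end{theorem}
\begin{proof}
Assume that all pivots are positive. The aligned squares of $h\times h$
cells are clusters. We fix $j\in[0:T-1]$ and give these squares coordinates
relative to the one containing the joints $a_{i,j}$. In every chain, the
lower arm has its corner $x$ in the square $s_j:=(2,0)$, while the upper
arm runs through
\begin{equation*}
  (0,0),\quad(0,1),\quad(0,2),\quad(1,2),\quad(2,2).
\end{equation*}
The node $y$ associated with $x$ in Lemma~\ref{le:step} is the first node
of the upper arm after $x$. It lies in the first of these five squares that
is numbered after $s_j$, and this square $t_j$ is the same for all chains.
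None of the five squares touches $s_j$, so $\hat t_j\times\hat s_j$ and
$\hat s_j\times\hat t_j$ are contained in admissible leaves.

By Lemma~\ref{le:step}, the factors do not couple different chains. Hence
at most $k$ chains have a non-zero entry in $L|_{\hat t_j\times\hat s_j}$,
and at most $k$ have one in $R|_{\hat s_j\times\hat t_j}$. Due to $h>2kT$,
there is a chain $i$ without a non-zero entry in any of these $2T$
matrices. By (\ref{eq:column}), it has $\alpha=\beta=0$ at the corner of
each lower arm. Lemma~\ref{le:doubling} gives $\mu_T\geq2^T\sigma_i>1$, so
the pivot $1-\mu_T$ is negative, a contradiction.

Finally, $\|I-(LR)^{-1}G\|_G<1$ would imply that $(LR)^{-1}$, and hence
$LR$, has a positive definite symmetric part. All leading principal minors,
and therefore all pivots, would be positive.
\end{proof}

For large $m$, the two statements in the introduction follow by choosing
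$k=T=\lfloor(m/12)^{1/3}\rfloor$, or $T=\lceil\log_2^2n\rceil$ and
$k=\lfloor m/(12T^2)\rfloor$.

\begin{remark}[Scope]
The theorem concerns the algorithms of Definition~\ref{de:truncated}. It
does not cover variants whose truncations also change the nearfield
\cite{BEHA07,BO17}, and it does not contradict the success of the standard
algorithm for elliptic problems. It shows that a proof of this success has
to use more than definiteness, the condition number, and the normwise
approximability of all exact factors and Schur complements.
\end{remark}

\section{An inversion algorithm without elimination}
\label{se:algorithm}

If only the inverse is known to be compressible, elimination faces a more
elementary obstacle. Take two touching layers of $m\times m$ cells with one
index each. Let the root separate the layers, and continue as in
Section~\ref{se:breakdown}. Let $B^*$ be $2m$ times the forward difference
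along the grid rows, with the value zero in the last cell of each row. Both
\begin{equation*}
  G=\begin{pmatrix}I+B^*B&B^*\\B&I\end{pmatrix}
  \qquad\text{and}\qquad
  G^{-1}=\begin{pmatrix}I&-B^*\\-B&I+BB^*\end{pmatrix}
\end{equation*}
are positive definite and vanish on all admissible leaves. The non-zero
eigenvalues of $BB^*$ are at least $16m^2\sin^2(\pi/(2m))\geq16$, so the
first Schur complement $(I+BB^*)^{-1}$ is within $1/17$ of the matrix that
averages over each grid row. Its admissible block for two separated squares
of side $m/4$ in the same rows therefore has $m/4$ singular values larger
than $1/6$. For this reason, our algorithm approximates only projections of
$G^{-1}$ itself.

\paragraph{Non-standard form}
From now on $G$ is an invertible $\Hm$- or $\Hm^2$-matrix with the basis
$(V_t)$ of Lemma~\ref{le:basis}. We fix an integer $q\geq2$ and let
\begin{equation*}
  K_1:=\bigl(1+(q+1)\nu^{2q+1}\bigr)K,\qquad K_2:=2K_1+K.
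\end{equation*}
Proceeding from the leaves to the root, we construct isometric matrices
$\Qh_t$, $Q_t$, $W_t$ with rows in $\hat t$. For a leaf, $\Qh_t$ is the
identity. Otherwise it consists of the columns of the matrices $Q_{t'}$ of
the sons. We split its range orthogonally,
\begin{equation*}
  \range\Qh_t=\range Q_t\oplus\range W_t.
\end{equation*}
A cluster is \emph{active} if it is the root or if $\Qh_t$ has more than
$2K_2$ columns. For inactive clusters, we let $Q_t:=\Qh_t$ and leave $W_t$
empty. For the root, we let $W_t:=\Qh_t$. The remaining case is described
below. It ensures $\range V_t\subseteq\range Q_t$, so by induction
$\range V_t\subseteq\range\Qh_t$ holds for all clusters.

The ranges of all $W_t$ are mutually orthogonal, and we define the
orthogonal projections
\begin{equation*}
  \Omega_\ell:=\sum_{\level(t)=\ell}W_tW_t^*,\qquad
  \Pi_{p+1}:=I,\qquad \Pi_\ell:=\Pi_{\ell+1}-\Omega_\ell.
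\end{equation*}
On a cluster $t$ of level $\ell$, $\Pi_{\ell+1}$ acts as $\Qh_t\Qh_t^*$ and
$\Pi_\ell$ as $Q_tQ_t^*$. In particular $\Pi_0=0$. We are going to compute
$\ell$-local matrices
\begin{equation*}
  X_\ell\approx G^{-1}-\Pi_\ell G^{-1}\Pi_\ell,
\end{equation*}
starting with $X_{p+1}:=0$ and ending with the result $X:=X_0$. Due to
\begin{equation}\label{eq:telescope}
  \Pi_{\ell+1}G^{-1}\Pi_{\ell+1}-\Pi_\ell G^{-1}\Pi_\ell
  =\Pi_{\ell+1}G^{-1}\Omega_\ell
   +\bigl(\Pi_{\ell+1}G^{-*}\Omega_\ell\bigr)^*\Pi_\ell,
\end{equation}
the task on level $\ell$ is to choose $W_t$ and to approximate
$\Pi_{\ell+1}G^{-1}W_t$ and $\Pi_{\ell+1}G^{-*}W_t$.

\paragraph{Local problems}
We fix the level $\ell$ and write $\Pi:=\Pi_{\ell+1}$ and $N:=N_\ell$. For
each cluster $s$ on this level, let $\Phi_s$ be an orthogonal projection of
rank at most $K$ with
$\range V_s\subseteq\range\Phi_s\subseteq\range\Qh_s$, obtained by a
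Householder factorization, and let $\Phi:=\sum_s\Phi_s$. For $\ell=0$ we
take $\Phi:=0$ instead. By Lemma~\ref{le:basis} and $N_0=G$, every vector
$x$ supported in the clusters of level $\ell$ satisfies
\begin{equation}\label{eq:farfield}
  (G-N)x=(G-N)\Phi x,\qquad\text{and we have}\quad
  \|G-N\|\leq\gamma:=\|G\|_F.
\end{equation}
Let $t$ be active. Given a right-hand side $w\in\range\Qh_t$ and a guess
\begin{equation*}
  z\in\mathcal{Z}_t:=\bigoplus_{s\sim t}\range\Qh_s
\end{equation*}
for $\Pi G^{-1}w$, we supply the missing fine components by $q$ smoothing
steps
\begin{equation}\label{eq:smoothing}
  x_0:=z,\qquad x_{j+1}:=x_j+(I-\Pi)X_{\ell+1}(w-Nx_j),
\end{equation}
and we measure the quality of the guess by
\begin{equation*}
  J(w,z):=\bigl(\|w-Nx_q\|^2+\gamma^2\|\Phi x_q\|^2\bigr)^{1/2}.
\end{equation*}
The vector $x_j$ depends linearly on $(w,z)$ and is supported within $2j+1$
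steps of $t$. Since $\Pi x_q=z$, (\ref{eq:farfield}) yields
\begin{equation}\label{eq:reliable}
  \|\Pi G^{-1}w-z\|=\|\Pi G^{-1}(w-Gx_q)\|\leq\sqrt2\,\|G^{-1}\|\,J(w,z).
\end{equation}
Taking $w=0$ shows that $J^2$ is positive definite in $z$. Hence
$J(w,\cdot)$ has a unique minimizer $z_t(w)\in\mathcal{Z}_t$, which depends
linearly on $w$, and
\begin{equation*}
  \varphi_t(w):=J(w,z_t(w))^2
\end{equation*}
is a positive semidefinite quadratic form on $\range\Qh_t$. Using $N^*$ and
$X_{\ell+1}^*$ in place of $N$ and $X_{\ell+1}$ gives the counterparts
$z_t'$ and $\varphi_t'$ for $G^*$.

\paragraph{Choice of the bases}
If $t$ is active and not the root, we choose $Q_t$ with $K_2$ columns such
that its range contains $\range V_t$ and the $K_1$ leading eigenvectors of
both $\varphi_t$ and $\varphi_t'$. In other words, the right-hand sides
that cannot be handled locally are passed on to the father. For every
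active cluster, we apply $z_t$ and $z_t'$ to the columns of $W_t$ to obtain
$Z_t$ and $Z_t'$, and we let
\begin{equation}\label{eq:update}
  X_\ell:=X_{\ell+1}
   +\sum_{\substack{t\text{ active}\\ \level(t)=\ell}}
    \bigl(Z_tW_t^*+W_t(\Pi_\ell Z_t')^*\bigr).
\end{equation}
This matrix is $\ell$-local. We also record the residuals
\begin{equation*}
  \rho_t:=\max\bigl\{\varphi_t(w)^{1/2},\ \varphi_t'(w)^{1/2}\ :\
     w\in\range W_t,\ \|w\|=1\bigr\},
\end{equation*}
with $\rho_t:=0$ for inactive clusters. Figure~\ref{fi:invert} shows the
complete procedure. It is well defined for every invertible $G$. The
vectors $x_j$ are never formed, as we will see in
Section~\ref{se:complexity}.

\begin{figure}
  \begin{tabbing}
    \textbf{procedure} invert($G$, \textbf{var} $X$);\\
    $X\gets0$;\\
    \textbf{for} $\ell=p,\ldots,0$ \textbf{do begin}\\
    \quad\= Set up $\Qh_t$ on level $\ell$, and let $Q_t\gets\Qh_t$ for
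      inactive $t$;\\
    \> \textbf{for} active $t$ on level $\ell$ \textbf{do begin}\\
    \> \quad\= Solve the local problems to find $z_t$, $z_t'$,
      $\varphi_t$, $\varphi_t'$;\\
    \> \> Split $\Qh_t$ into $Q_t$ and $W_t$;\\
    \> \> Compute $Z_t$, $Z_t'$, and $\rho_t$\\
    \> \textbf{end};\\
    \> Update $X$ according to (\ref{eq:update})\\
    \textbf{end}
  \end{tabbing}
  \caption{Inversion by local least-squares problems}
  \label{fi:invert}
\end{figure}

\begin{remark}[Format of the result]
If the block tree is symmetric and has no admissible diagonal blocks, the
clusters of an admissible leaf $(t,s)$ on level $\ell$ are not neighbours.
Then $X_\ell$ vanishes on this leaf, and
$X-X_\ell=\Pi_\ell(X-X_\ell)\Pi_\ell$ shows that $X$ is an $\Hm^2$-matrix
for the same block tree, with the cluster basis $(Q_t)$ of rank at most
$2K_2$.
\end{remark}

\section{Error estimates for the inversion}

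We first bound the errors by the residuals, and then the residuals by the
errors of the finer levels. Let
\begin{equation*}
  \Delta_\ell:=G^{-1}-\Pi_\ell G^{-1}\Pi_\ell-X_\ell,\qquad
  \Lambda:=3\nu^{q+1}\sqrt{p+1},
\end{equation*}
so that $\Delta_{p+1}=0$ and $\Delta_0=G^{-1}-X$.

\begin{lemma}[Errors]\label{le:errors}
For all $\ell\in[0:p]$ we have
\begin{equation*}
  \|\Delta_\ell\|\leq\Lambda\,\|G^{-1}\|\max_{\level(t)\geq\ell}\rho_t.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\rho$ denote the maximum. For a level $i\geq\ell$, we define
\begin{equation*}
  A_i:=\Pi_{i+1}G^{-1}\Omega_i-\sum_tZ_tW_t^*,\qquad
  A_i':=\Pi_{i+1}G^{-*}\Omega_i-\sum_tZ_t'W_t^*,
\end{equation*}
summing over the active clusters of this level. Let $w=\sum_tw_t$ with
$w_t\in\range W_t$, and let $z:=\sum_tz_t(w_t)$. The iteration
(\ref{eq:smoothing}) and the estimate (\ref{eq:reliable}) apply to these
sums as well. The pair $(w-Nx_q,\gamma\Phi x_q)$ is the sum of the pairs
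for the individual clusters, each supported within $2q+2$ steps of its
cluster. At most $\nu^{2q+2}$ of them overlap in any index, so
\begin{equation*}
  J(w,z)^2\leq\nu^{2q+2}\sum_t\varphi_t(w_t)\leq\nu^{2q+2}\rho^2\|w\|^2.
\end{equation*}
Now (\ref{eq:reliable}) gives
$\|A_i\|\leq\sqrt2\,\nu^{q+1}\|G^{-1}\|\rho$, and the same bound holds for
$A_i'$. By (\ref{eq:telescope}) and (\ref{eq:update}),
\begin{equation*}
  \Delta_\ell=\sum_{i=\ell}^pA_i\Omega_i
   +\Bigl(\sum_{i=\ell}^p\Pi_iA_i'\Omega_i\Bigr)^*.
\end{equation*}
The projections $\Omega_i$ have orthogonal ranges, so by the
Cauchy--Schwarz inequality each sum has a norm of at most
$\sqrt{2(p+1)}\,\nu^{q+1}\|G^{-1}\|\rho$.
\end{proof}

The decisive property of the local problems is that earlier errors enter
only with their $q$-th power.

\begin{lemma}[Residuals]\label{le:residuals}
Let $Y$ have the same format, block tree, and local rank as $G$, with
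arbitrary bases, and let $\|G^{-1}-Y\|\leq\varepsilon\|G^{-1}\|$. If
$\eta:=\|G\|\,\|\Delta_{\ell+1}\|\leq1/2$, we have
\begin{align*}
  \rho_t&\leq\kappa\,(2\varepsilon+\eta^q) &
  &\text{ for all clusters $t$ on level }\ell.
\end{align*}
\end{lemma}
\begin{proof}
Let $t$ be active, and let $\chi$ be the coordinate projection onto the
indices of its neighbours. It commutes with $\Pi$. For $w\in\range\Qh_t$ we
consider the particular guess $z:=\Pi\chi G^{-1}w\in\mathcal{Z}_t$. The
corresponding iterates $x_j$ depend linearly on $w$. Let $\mathcal{W}$ be
the subspace of all $w$ with
\begin{equation}\label{eq:constraints}
  (I-\chi)Yw=0,\qquad \Phi x_0=\ldots=\Phi x_q=0.
\end{equation}
By Lemma~\ref{le:basis}, applied to $Y$, the first equation imposes at most
$K$ linear conditions. Each of the others imposes at most $\nu^{2q+1}K$,
due to the supports of the iterates. The codimension of $\mathcal{W}$ is
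therefore at most $K_1$.

Let $w\in\mathcal{W}$ be a unit vector and $f_j:=G^{-1}w-x_j$. We have
\begin{align*}
  \|f_0\|&=\|(I-\Pi\chi)G^{-1}w\|\leq\|G^{-1}\|,\\
  \|\Pi f_0\|&=\|\Pi(I-\chi)(G^{-1}-Y)w\|\leq\varepsilon\|G^{-1}\|.
\end{align*}
By (\ref{eq:farfield}) and (\ref{eq:constraints}), $w-Nx_j=Gf_j$ holds for
all $j\leq q$. Since
$(I-\Pi)X_{\ell+1}=(I-\Pi)(G^{-1}-\Delta_{\ell+1})$, the iteration
(\ref{eq:smoothing}) takes the form
\begin{equation*}
  f_{j+1}=\Pi f_j+(I-\Pi)\Delta_{\ell+1}Gf_j.
\end{equation*}
Thus $\Pi f_j=\Pi f_0$ and $\|f_{j+1}\|\leq\|\Pi f_0\|+\eta\|f_j\|$, and we
obtain
\begin{equation*}
  \varphi_t(w)^{1/2}\leq J(w,z)=\|Gf_q\|
  \leq\|G\|\bigl(2\|\Pi f_0\|+\eta^q\|f_0\|\bigr)
  \leq\kappa\,(2\varepsilon+\eta^q).
\end{equation*}
If $t$ is the root, we have $\chi=I$ and $\Phi=0$, so this holds on all of
$\range\Qh_t$. Otherwise the Courant--Fischer principle bounds all but the
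$K_1$ largest eigenvalues of $\varphi_t$ by
$\kappa^2(2\varepsilon+\eta^q)^2$, and $\range W_t$ is orthogonal to the
$K_1$ leading eigenvectors. The same argument with $G^*$, $Y^*$, and
$\Delta_{\ell+1}^*$ applies to $\varphi_t'$.
\end{proof}

\section{Complexity of the inversion}
\label{se:complexity}

Carrying out (\ref{eq:smoothing}) explicitly would require work on all
finer levels. We avoid this by maintaining a fixed number of projected
products. In this section, constants may depend on $\Csp$ and $q$. As for
the truncations in \cite{BO19}, a Householder factorization or singular
value decomposition of an $a\times b$ matrix is counted as
$\Oh(ab\min\{a,b\})$ operations.

Let $d_t$ be the number of columns of $\Qh_t$. By construction,
\begin{equation}\label{eq:dimensions}
  d_t\leq\min\{|\hat t|,\,2\Csp K_2\}.
\end{equation}
Every active cluster except for the root contributes more than $K_2$
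columns to the orthonormal basis $(W_t)$ of $\bbbk^\Idx$. Hence there are
at most $1+n/K_2$ active clusters.

\begin{definition}[Moments]
Let $\Qh$ consist of the columns of all $\Qh_t$ on level $\ell$, and let
$A$ and $B$ be $\ell$-local. The \emph{moments} of $(A,B)$ on level $\ell$
are the matrices $\Qh^*P\Qh$, where $P$ is any product of at most $4q+2$
factors from $\{A,A^*,B,B^*\}$.
\end{definition}

There are $\Oh(1)$ moments. Each consists of blocks of size
$d_t\times d_s$ that vanish unless $s$ is within $4q+2$ steps of $t$.

\begin{lemma}[Updating moments]\label{le:moments}
Let $A$ or $B$ be changed by an $\ell$-local matrix $\Qh CD^*\Qh^*$, where
$C$ and $D$ have $j$ columns and are supported in the neighbours of a
cluster $t$. The moments can be updated in $\Oh(j\sum_sd_s^2)$ operations,
where $s$ runs over the clusters within $4q+4$ steps of $t$.
\end{lemma}
\begin{proof}
We expand every modified factor of $P$. The new moment equals the old one
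plus $\Oh(1)$ products of old moments and of the matrices $CD^*$ and
$DC^*$, each containing at least one of the latter. We split such a product
in the middle of one of these factors and evaluate both halves starting
from $C$ and $D$. This takes $\Oh(1)$ multiplications of a block by a
matrix with $j$ columns, followed by one product of rank $j$. Only the
indicated clusters are involved.
\end{proof}

\begin{lemma}[Work and storage]\label{le:work}
The procedure ``invert'' can be carried out in $\Oh(nK^2)$ operations for
an $\Hm$-matrix and in $\Oh(K^3|\ctI|)$ operations for an $\Hm^2$-matrix.
Its result is represented by $\Oh(nK)$ coefficients and can be applied to a
vector in $\Oh(nK)$ arithmetic operations.
\end{lemma}
\begin{proof}
All quantities on a level are represented by their coefficients with
respect to $\Qh$. On entering level $\ell$, we have the moments of
$(N_\ell,X_{\ell+1})$ and the matrices $\Qh_t^*V_t$ at our disposal. For
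$\ell=p$ this is trivial, since $N_p=X_{p+1}=0$. Each level takes four
steps.

\emph{Step 1: local problems.}
The vectors $w-Nx_q$ and $\Phi x_q$ arise from $w$ and $z$ by fixed
polynomials in $N$, $X_{\ell+1}$, $\Pi$, and $\Phi$, with at most $2q+1$
factors $N$ or $X_{\ell+1}$ in each term. On the clusters of level $\ell$,
we have $\Pi=\Qh\Qh^*$ and $\Phi=\Qh(\Qh^*\Phi\Qh)\Qh^*$. Inserting these
equations expresses the matrix of the quadratic form $J^2$ as a fixed
polynomial in $\gamma^2$, the moments, and the block-diagonal matrix
$\Qh^*\Phi\Qh$. For an active cluster, only $\Oh(1)$ blocks are needed, and
we compute $\Phi_s$ only for these. The remaining work consists of
$\Oh(1)$ dense factorizations and products. By (\ref{eq:dimensions}), this
step takes $\Oh(K^2\min\{n,K\})$ operations per active cluster.

\emph{Step 2: update of $X$.}
We apply Lemma~\ref{le:moments} to the terms of (\ref{eq:update}). This
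yields the moments of $(N_\ell,X_\ell)$ within the same bound per active
cluster.

\emph{Step 3: change of level.}
We multiply the block rows of the active clusters by $Q_t^*\Qh_t$ and their
block columns by the adjoint, again within the same bound, and group the
blocks by fathers. The leaves on level $\ell-1$ contribute zero rows and
columns to all non-empty products, since $N_\ell$ and $X_\ell$ vanish
there. We now have the moments of $(N_\ell,X_\ell)$ on level $\ell-1$. For
a father $t$, the matrix $\Qh_t^*V_t$ is obtained by stacking the matrices
$(Q_{t'}^*V_{t'})E_{t'}$ of its sons. For $\Hm$-matrices, $E_{t'}$ only
selects columns.

\emph{Step 4: update of $N$.}
The difference $N_{\ell-1}-N_\ell$ consists of the leaves $V_tS_{ts}V_s^*$
on level $\ell$. Each of them is $(\ell-1)$-local. Due to
$\range V_t\subseteq\range Q_t$, it has the form required by
Lemma~\ref{le:moments} with $j=\Oh(k)$. For $\Hm$-matrices, $C$ and $D$ are
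just selected columns of $Q_t^*V_t$ and $Q_s^*V_s$.

For an $\Hm^2$-matrix, all steps take $\Oh(K^3)$ operations per cluster.
For an $\Hm$-matrix, the active clusters require a total of
$\Oh((1+n/K)K^2\min\{n,K\})=\Oh(nK^2)$ operations. By sparsity and
(\ref{eq:dimensions}), Step~4 and all copying are bounded by a constant
multiple of
\begin{equation*}
  \sum_{t\in\ctI}(kd_t^2+Kd_t)
  \lesssim kK\sum_{t\in\ctI}|\hat t|\leq kK(p+1)n\leq nK^2.
\end{equation*}
In both formats, $\gamma$ can be computed within these bounds from the Gram
matrices of the factors of the leaves.

For each active cluster, we store the $\Oh(K\min\{n,K\})$ coefficients of
$Q_t$, $W_t$, $Z_t$, and $\Pi_\ell Z_t'$. To evaluate $Xy$, we compute all
$\Qh_t^*y$ from the leaves upwards, apply the terms of (\ref{eq:update}),
and transform back. Arithmetic operations occur only in active clusters and
their neighbours, $\Oh(1)$ for each stored coefficient.
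\end{proof}

Combining the estimates gives the main result on the inversion.

\begin{theorem}[Inversion]\label{th:inversion}
Let $G$ be an invertible $\Hm$- or $\Hm^2$-matrix of local rank $k$ on
trees satisfying the assumptions of Section~2, let $q\geq2$ be fixed, and
let $\Lambda=3(2\Csp+1)^{q+1}\sqrt{p+1}$. In exact arithmetic, the
procedure ``invert'' has the following properties.
\begin{enumerate}
  \item For an $\Hm$-matrix, it takes $\Oh(nk^2(p+1)^2)$ operations, and
    $X$ can be stored and applied at a cost of $\Oh(nk(p+1))$. For an
    $\Hm^2$-matrix with $|\ctI|=\Oh(n/k)$, the bounds are $\Oh(nk^2)$ and
    $\Oh(nk)$.
  \item The computed residuals always give the bound
    $\|G^{-1}-X\|\leq\Lambda\|G^{-1}\|\max_t\rho_t$.
  \item If some matrix $Y$ of the same format, block tree, and local rank
    satisfies $\|G^{-1}-Y\|\leq\varepsilon\|G^{-1}\|$ with
    $6\Lambda\kappa^2\varepsilon^{1-1/q}\leq1$, then
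    $\max_t\rho_t\leq3\kappa\varepsilon$ and
    \begin{equation*}
      \|G^{-1}-X\|\leq3\Lambda\kappa\varepsilon\,\|G^{-1}\|,\qquad
      \|I-XG\|\leq\tfrac12\,\varepsilon^{1/q}.
    \end{equation*}
\end{enumerate}
The procedure requires no knowledge of $Y$, $\varepsilon$, or $\kappa$.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{le:work} and (\ref{eq:K}), the
second from Lemma~\ref{le:errors} with $\ell=0$.

For the third, we prove $\rho_t\leq3\kappa\varepsilon$ by induction from
the finest level. If this holds on all levels $>\ell$,
Lemma~\ref{le:errors}, or $\Delta_{p+1}=0$ in the case $\ell=p$, yields
\begin{equation*}
  \eta=\|G\|\,\|\Delta_{\ell+1}\|\leq3\Lambda\kappa^2\varepsilon
  \leq\tfrac12\,\varepsilon^{1/q}\leq\tfrac12.
\end{equation*}
Hence $\eta^q\leq\varepsilon$, and Lemma~\ref{le:residuals} gives
$\rho_t\leq3\kappa\varepsilon$ on level $\ell$. The two error bounds follow
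from the second claim and $I-XG=\Delta_0G$.
\end{proof}

In the situation of the third claim, $q$ steps of the iteration
$x\gets x+X(y-Gx)$, starting from zero, solve $Gx=y$ with a relative error
of at most $\varepsilon$. For $\varepsilon=0$ the algorithm is exact. For
instance, it inverts the two-layer matrix of Section~\ref{se:algorithm} in
$\Oh(n)$ operations.

Since the bound of the second claim is computable, the rank can be chosen
adaptively. This turns approximation results for the inverse into
algorithms.

\begin{corollary}[From existence to computation]\label{co:existence}
Consider a family of invertible $\Hm$-matrices on trees as in Section~2,
with bounded local rank, leaf size, and sparsity constant, with
$p=\Oh(\log n)$ and $\kappa\leq n^c$. Assume that for every $k$, the
inverse has an $\Hm$-matrix approximation of local rank $k$ with a relative
error of at most $n^c\exp(-bk^a)$, where $a,b,c>0$ are fixed. For every
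$\tau\in(0,1)$, a matrix $X$ with $\|G^{-1}-X\|\leq\tau\|G^{-1}\|$ can be
computed deterministically in
\begin{equation*}
  \Oh\bigl(n\log^2(n)\log^{2/a}(n/\tau)\bigr)\quad\text{operations.}
\end{equation*}
\end{corollary}
\begin{proof}
We take $q=2$ and double $k$, padding the factors of $G$ with zeros, until
$\Lambda\max_t\rho_t\leq\tau$. By Theorem~\ref{th:inversion}, this happens
at the latest when the approximation error falls below both
$(6\Lambda\kappa^2)^{-2}$ and $\tau/(3\Lambda\kappa)$, i.e., for
$k=\Oh(\log^{1/a}(n/\tau))$. The costs of the runs form a geometric sum.
\end{proof}

For finite element matrices on quasi-uniform meshes, approximation
estimates of this form are proved in \cite[Theorem~2.7]{FAMEPR15} for
coercive, possibly non-symmetric, second-order problems in dimension
$d\in\{2,3\}$, with $a=1/(d+1)$. They are proved in
\cite[Theorem~1]{FAMEPA22} for the indefinite time-harmonic Maxwell
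equations at a fixed non-resonant frequency, with any $a<1/4$, for
sufficiently fine meshes satisfying a technical assumption stated there.
Corollary~\ref{co:existence} needs no corresponding results for submatrices
or Schur complements.

\end{document}
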